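# A Short Proof of Error Bounds for Distributed Robust Regression with Mixing Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust losses and divide-and-conquer averaging are often combined when kernel regression is applied to large, noisy data sets. Wang, Hu, and Lei bounded the expected error of the resulting estimator for $\alpha$-mixing and $\phi$-mixing samples, assuming bounded outputs, a polynomial bound on the effective dimension, and a source condition of order $1/2<r\le1$. We give a short, self-contained proof of both bounds. An elementary quadratic inequality replaces the robust estimator by a ridge estimator before any probability is used. A Gaussian sign identity then reduces every remaining estimate to the variance of a real-valued average, so no covariance inequality in Hilbert space is needed. The argument also removes one term from each bound and includes the case $r=1/2$.

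## 1. Introduction

The task of regression is to recover the relation between an input and an output from noisy observations. Least squares is the usual tool, but a few large residuals can dominate its fit. One remedy is to use a loss $G(u^2/h^2)$, where $G$ is a windowing function and $h>0$ is a robustification parameter [1]. We take $G:[0,\infty)\to[0,\infty)$ to be differentiable, normalized by $G'(0)=1$, and such that

$$
0<G'(t)\le C_G,\qquad |G'(t)-1|\le c_p t^p\qquad(t\ge0) \tag{1}
$$

for some $C_G,c_p,p>0$. After normalization, the Fair, Cauchy, correntropy, and Huber losses all satisfy (1). The loss need not be convex.

For large data sets, one may compute an estimator on each of several machines and average the results. With independent samples, this scheme has been analyzed for kernel ridge regression [2,3], minimum error entropy [4], and robust gradient descent [5].

Data recorded over time are seldom independent. Sun and Wu [6] studied ridge regression for mixing sequences by integral operator methods, and Sun and Lin [7] obtained capacity-dependent bounds for its distributed version. Wang, Hu, and Lei [8] extended the analysis to losses satisfying (1). Their proof, the only one known to us, carries a robust error term through two operator decompositions. It relies on two covariance inequalities for Hilbert-space-valued variables (see [9]) and on a lemma containing ten moment estimates, five of which are quoted from [7].

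The purpose of this paper is to prove Theorems 1 and 2 of [8] without these tools. There are two simplifications.

- **The robust loss is removed at the outset.** Two uses of $(b-t)t\le b^2/4$ show that each local robust estimator is close to the local ridge estimator, for every sample. The loss plays no further role.
- **Mixing is applied only to bounded real variables.** We need only the variance of a vector-valued average, and Gaussian signs reduce this to the scalar case. One lemma, proved in full, covers all the random terms under both kinds of mixing.

These ideas have classical sources. Comparing a robust smoother with a least-squares smoother on modified responses is the pseudo-data idea of [10,11]. The Gaussian sign argument is a standard proof of the little Grothendieck inequality [12,13]. As we recall, Grothendieck's inequality also underlies Dehling's proof [14] of the Hilbert-space covariance inequality, and we do not claim its connection with mixing as new. Our treatment of the ridge average condenses the integral operator argument of [3,7,8,15]. The contribution is a combination of these ideas that gives the full theorems from basic Hilbert space theory.

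## 2. Main Results

We first fix the setting, and then state the bounds and compare them with those of [8].

### 2.1. Preliminaries and Problem Setup

Let $\mathcal X$ be a separable metric space and let $\rho$ be a Borel probability measure on $\mathcal Z=\mathcal X\times[-M,M]$, with marginal $\rho_X$ on $\mathcal X$. The target function is $f^*(x)=\int y\,d\rho(y|x)$, and $\|\cdot\|_\rho$ denotes the norm of $L^2_{\rho_X}$. The observations $z_i=(x_i,y_i)$, $i\ge1$, each have law $\rho$ but may be dependent.

**Definition 1.** For $\ell\ge1$, set

$$
\alpha_\ell=\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|,\qquad
\phi_\ell=\sup|\Pr(B\mid A)-\Pr(B)|,
$$

where the suprema run over $i\ge1$, $A\in\sigma(z_1,\dots,z_i)$ with $\Pr(A)>0$, and $B\in\sigma(z_{i+\ell},z_{i+\ell+1},\dots)$. The sequence is *$\alpha$-mixing* if $\alpha_\ell\to0$ and *$\phi$-mixing* if $\phi_\ell\to0$.

For every sequence we have $\alpha_\ell\le\phi_\ell\le1$. Our proofs apply equally if $\phi_\ell$ is defined by conditioning on $B$ instead of $A$.

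Let $K$ be a continuous, symmetric, positive semi-definite kernel on $\mathcal X$, normalized as in [8] so that $K(x,x)\le1$. Its reproducing kernel Hilbert space $\mathcal H_K$ is separable. With $K_x=K(x,\cdot)$, each $f\in\mathcal H_K$ satisfies $f(x)=\langle f,K_x\rangle_K$, and hence $\|f\|_\rho\le\|f\|_\infty\le\|f\|_K$.

**Definition 2.** Let $D=\{z_i\}_{i=1}^m$, and fix a partition of $\{1,\dots,m\}$ into sets $I_1,\dots,I_k$ of size $n=m/k$. For $\lambda,h>0$, the local estimators are any measurable choices

$$
f_j\in\arg\min_{f\in\mathcal H_K}\Big\{\frac{h^2}{2n}\sum_{i\in I_j}G\Big(\frac{(y_i-f(x_i))^2}{h^2}\Big)+\frac\lambda2\|f\|_K^2\Big\}, \tag{2}
$$

and the distributed estimator is

$$
\bar f_{D,\lambda}=\frac1k\sum_{j=1}^k f_j. \tag{3}
$$

### 2.2. Learning Rates

The integral operator $L_Kf=\int f(x)K_x\,d\rho_X(x)$ acts on both $L^2_{\rho_X}$ and $\mathcal H_K$, with the same nonzero eigenvalues. We use its standard properties (see, e.g., [15]). It is positive, of trace class, and of norm at most one. Its square root maps $L^2_{\rho_X}$ into $\mathcal H_K$ with $\|L_K^{1/2}f\|_K\le\|f\|_\rho$. Finally, $\langle L_Kf,f\rangle_K=\|f\|_\rho^2$ for $f\in\mathcal H_K$.

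The first assumption limits the capacity of $\mathcal H_K$, and the second concerns the smoothness of the target.

**Assumption 1.** For some $0<s\le1$ and $C_0\ge1$, the effective dimension satisfies

$$
\mathcal N(\lambda):=\operatorname{Tr}\big((L_K+\lambda)^{-1}L_K\big)\le C_0\lambda^{-s}\qquad(\lambda>0).
$$

**Assumption 2.** For some $1/2\le r\le1$ and $h_\rho\in L^2_{\rho_X}$, we have $f^*=L_K^rh_\rho$.

Throughout, we write

$$
R=\|h_\rho\|_\rho,\qquad c_*=c_p\big[M(1+\sqrt{C_G})\big]^{2p+1},\qquad C_1=16(M+R)\sqrt{C_0}+c_*.
$$

**Theorem 1.** *In the setting of Section 2.1, suppose that (1) and Assumptions 1 and 2 hold and that the sample is $\alpha$-mixing. If $\lambda=m^{-1/(2r+s)}$, then for every $\delta>0$,*

$$
\begin{aligned}
\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho
\le{}& C_1k\,m^{-\frac{2r+s-1}{2r+s}}\Big(1+\sum_{\ell=1}^n\alpha_\ell\Big)^{\frac12}
\Big[m^{\frac{s}{4r+2s}}+m^{\frac{2s+\delta}{(2r+s)(2\delta+4)}}\Big(\sum_{\ell=1}^n\alpha_\ell^{\frac\delta{2+\delta}}\Big)^{\frac12}\Big]\\
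&+C_1\Big[m^{-\frac r{2r+s}}+m^{\frac{2s+\delta}{(2r+s)(2\delta+4)}-\frac12}\Big(\sum_{\ell=1}^m\alpha_\ell^{\frac\delta{2+\delta}}\Big)^{\frac12}+h^{-2p}m^{\frac{p+1}{2r+s}}\Big].
\end{aligned}\tag{4}
$$

The same argument gives explicit rates when the number of machines is moderate.

**Corollary 1.** *Under the conditions of Theorem 1, let $m\ge2$, $2r+s\ge2$, and*

$$
k\le m^{\frac{2r+s-2}{4r+2s}}. \tag{5}
$$

*If $\alpha_\ell=O(\ell^{-\nu})$ with $\nu>1$, then*

$$
\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho\le C\Big(m^{-\frac{r-\epsilon}{2r+s}}+h^{-2p}m^{\frac{p+1}{2r+s}}\Big),\qquad \epsilon=\frac{1-s}{2\nu},
$$

*with $C$ independent of $m,k,h$. If $\alpha_\ell=O(e^{-c\ell})$ with $c>0$, the first term may be replaced by $m^{-r/(2r+s)}\sqrt{\log m}$.*

We next state the bound for $\phi$-mixing samples.

**Theorem 2.** *In the setting of Section 2.1, suppose that (1) and Assumptions 1 and 2 hold and that the sample is $\phi$-mixing. If $\lambda=m^{-1/(2r+s)}$, then*

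$$
\begin{aligned}
\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho
\le{}& C_1k\,m^{-\frac{2r+s-1}{2r+s}}\Big(1+\sum_{\ell=1}^n\phi_\ell\Big)^{\frac12}
m^{\frac{s}{4r+2s}}\Big[1+\Big(\sum_{\ell=1}^n\phi_\ell^{\frac12}\Big)^{\frac12}\Big]\\
&+C_1\Big[m^{-\frac r{2r+s}}+m^{-\frac r{2r+s}}\Big(\sum_{\ell=1}^m\phi_\ell^{\frac12}\Big)^{\frac12}+h^{-2p}m^{\frac{p+1}{2r+s}}\Big].
\end{aligned}\tag{6}
$$

**Corollary 2.** *Under the conditions of Theorem 2, suppose that $2r+s\ge2$, that (5) holds, and that $\sum_\ell\sqrt{\phi_\ell}<\infty$. Then, with $C$ independent of $m,k,h$,*

$$
\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho\le C\Big(m^{-\frac{r}{2r+s}}+h^{-2p}m^{\frac{p+1}{2r+s}}\Big).
$$

**Remark 1.** Theorems 1 and 2 imply the theorems with the same numbers in [8]. The bounds there have an additional nonnegative term, in which $m^{(p+1/2)/(2r+s)}h^{-2p}$ multiplies the factor containing $k$. They are stated for strictly stationary samples with $s<1$ and $r>1/2$. Like the explicit constants in the proofs of [8], $C_1$ depends on $C_0$, $M$, $\|h_\rho\|_\rho$, and the loss. It does not depend on $m,k,h,\delta$, or the mixing coefficients.

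**Remark 2.** Corollary 2 contains Corollary 2 of [8]. For large enough $h$, it gives the minimax order known for independent samples [16]. Corollary 1 of [8] is printed with the exponent $-(r+\epsilon)/(2r+s)$ for arbitrarily small $\epsilon>0$. That form does not follow from Theorem 1 of [8], whose right-hand side contains $m^{-r/(2r+s)}$, and we do not claim it.

## 3. Proofs

Fix $0<\lambda\le1$. For a scalar- or vector-valued function $\xi$ of $z=(x,y)$ and a finite index set $I$, write

$$
P\xi=\int\xi\,d\rho,\qquad P_I\xi=\frac1{|I|}\sum_{i\in I}\xi(z_i),\qquad \Delta_I=P_I-P.
$$

We abbreviate $P_j=P_{I_j}$, $\Delta_j=\Delta_{I_j}$, and $\Delta=\Delta_{\{1,\dots,m\}}$, so that $\Delta=\frac1k\sum_j\Delta_j$. Sections 3.1 and 3.2 are deterministic.

### 3.1. Comparison of $f_j$ with the Ridge Estimator

Let $g_j$ be the local ridge estimator, that is, the solution of (2) with $G(t)=t$. The gradients vanish at the two minimizers, so

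$$
\lambda f_j=P_j\big[w_j\,(y-f_j(x))K_x\big],\qquad \lambda g_j=P_j\big[(y-g_j(x))K_x\big], \tag{7}
$$

where $w_j(z)=G'\big((y-f_j(x))^2/h^2\big)$.

**Lemma 1.** *Under (1), every sample satisfies $\|f_j-g_j\|_K\le c_*h^{-2p}\lambda^{-p-1}$.*

**Proof.** Suppose that $u\in\mathcal H_K$ satisfies $\lambda u=P_j[w\,(b-u(x))K_x]$ for real functions $w\ge0$ and $b$ of $z$. Taking the inner product with $u$ gives

$$
\lambda\|u\|_K^2=P_j\big[w\,(b-u(x))\,u(x)\big]\le\tfrac14P_j[wb^2]. \tag{8}
$$

By (7), this applies to $u=f_j$ with $w=w_j$ and $b=y$. Hence $\|f_j\|_K\le M\sqrt{C_G/\lambda}$, and $|y-f_j(x)|\le M(1+\sqrt{C_G})\lambda^{-1/2}$.

Subtracting the equations in (7) shows that (8) also applies to $u=f_j-g_j$, with $w=1$ and $b=(w_j-1)(y-f_j(x))$. By (1),

$$
|b|\le c_ph^{-2p}|y-f_j(x)|^{2p+1}\le c_*h^{-2p}\lambda^{-p-1/2},
$$

and the lemma follows. □

### 3.2. Error Decomposition

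By Assumption 2, $f^*$ has a representative in $\mathcal H_K$ with $\|f^*\|_K\le\|L_K^{r-1/2}h_\rho\|_\rho\le R$. Put $f_\lambda=(L_K+\lambda)^{-1}L_Kf^*$. Since $t/(t+\lambda)\le1$ and $\lambda t^r/(t+\lambda)\le\lambda^r$ for $t\ge0$, the spectral theorem gives

$$
\|f_\lambda\|_K\le R,\qquad \|f_\lambda-f^*\|_\rho\le R\lambda^r. \tag{9}
$$

Let $\eta(z)=(y-f_\lambda(x))K_x$, so that $P\eta=L_K(f^*-f_\lambda)=\lambda f_\lambda$. By (7), the difference $u_j=g_j-f_\lambda$ satisfies

$$
\lambda u_j+P_j[u_j(x)K_x]=\Delta_j\eta. \tag{10}
$$

Taking the inner product with $u_j$ and discarding $P_j[u_j(x)^2]\ge0$ gives $\|u_j\|_K\le\lambda^{-1}\|\Delta_j\eta\|_K$.

Now let $S=(L_K+\lambda)^{-1/2}$ on $\mathcal H_K$, so that $\|u\|_\rho\le\|S^{-1}u\|_K$. Let $T(z)$ be the rank-one operator $u\mapsto u(x)SK_x$. Since $PT=SL_K$, applying $S$ to (10) yields

$$
S^{-1}u_j=\Delta_j(S\eta)-(\Delta_jT)u_j.
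$$

Averaging over $j$, and bounding the operator norm by the Hilbert–Schmidt norm, we obtain

$$
\Big\|\frac1k\sum_{j=1}^k g_j-f_\lambda\Big\|_\rho\le\|\Delta(S\eta)\|_K+\frac1{k\lambda}\sum_{j=1}^k\|\Delta_jT\|_{HS}\,\|\Delta_j\eta\|_K. \tag{11}
$$

### 3.3. Estimates in Distributed Learning

Each random factor on the right of (11) is the norm of a centered average. The next lemma bounds all of them. Its scalar covariance estimates are classical [17], and we include their proofs.

**Lemma 2.** *Let $\xi$ be a measurable map from $\mathcal Z$ to a separable real Hilbert space, with $\|\xi\|\le B$ and $P\|\xi\|^2\le\sigma^2$. For every fixed index set $I$ of size $N$,*

$$
\mathbb E\|\Delta_I\xi\|^2\le\frac{16W}{N},\qquad\text{where } W=\sigma^2+\sum_{\ell=1}^N\min\{B^2\alpha_\ell,\ \sigma^2\sqrt{\phi_\ell}\}.
$$

**Proof.** *Real values.* Let $U=\xi(z_i)$ and $V=\xi(z_{i'})$ with $i'-i\ge\ell$. Writing $U+B=\int_{-B}^B\mathbf 1_{\{U>t\}}\,dt$, and likewise for $V$, gives

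$$
|\operatorname{Cov}(U,V)|=\Big|\int_{-B}^B\!\int_{-B}^B\operatorname{Cov}\big(\mathbf 1_{\{U>t\}},\mathbf 1_{\{V>t'\}}\big)\,dt\,dt'\Big|\le4B^2\alpha_\ell.
$$

If $U$ and $V$ take finitely many values, put $d_{ab}=\Pr(U=a,V=b)-\Pr(U=a)\Pr(V=b)$. Summing positive and negative terms separately shows that $\sum_b|d_{ab}|\le2\phi_\ell\Pr(U=a)$, while trivially $\sum_a|d_{ab}|\le2\Pr(V=b)$. By the Cauchy–Schwarz inequality with weights $|d_{ab}|$,

$$
|\operatorname{Cov}(U,V)|=\Big|\sum_{a,b}ab\,d_{ab}\Big|\le\big(2\phi_\ell\,\mathbb EU^2\big)^{1/2}\big(2\,\mathbb EV^2\big)^{1/2}.
$$

This extends to bounded $U,V$ by uniform approximation. Thus $|\operatorname{Cov}(U,V)|\le4\min\{B^2\alpha_\ell,\sigma^2\sqrt{\phi_\ell}\}$.

List $I$ in increasing order. At most $N$ pairs are $\ell$ places apart in the list, and their indices differ by at least $\ell$. Expanding the variance therefore gives

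$$
\mathbb E|\Delta_I\xi|^2\le 8W/N. \tag{12}
$$

*Vector values.* By projecting onto the first $d$ vectors of an orthonormal basis and using monotone convergence, we may assume that $\xi$ takes values in $\mathbb R^d$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$, independent of the sample, and set

$$
\zeta_\gamma(z)=\|\xi(z)\|\operatorname{sgn}\langle\gamma,\xi(z)\rangle.
$$

For every $e\in\mathbb R^d$,

$$
\mathbb E_\gamma\big[\langle\gamma,e\rangle\,\zeta_\gamma(z)\big]=\sqrt{2/\pi}\,\langle e,\xi(z)\rangle.
$$

Indeed, the component of $e$ orthogonal to $\xi(z)$ contributes zero by independence, and a standard normal variable has mean absolute value $\sqrt{2/\pi}$. Fix the sample, apply $\Delta_I$ to this identity, and take $e=\Delta_I\xi$. The Cauchy–Schwarz inequality gives

$$
\|\Delta_I\xi\|^2\le\frac\pi2\,\mathbb E_\gamma|\Delta_I\zeta_\gamma|^2.
$$

Since $|\zeta_\gamma|\le\|\xi\|$, estimate (12) holds for each $\zeta_\gamma$ with the same $W$. By Fubini's theorem, $\mathbb E\|\Delta_I\xi\|^2\le4\pi W/N\le16W/N$. □

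The dependence in the sample now enters only through the quantities

$$
a_n=1+\sum_{\ell=1}^n\alpha_\ell,\qquad
Q_N=\mathcal N(\lambda)+\sum_{\ell=1}^N\min\Big\{\frac{\alpha_\ell}\lambda,\ \mathcal N(\lambda)\sqrt{\phi_\ell}\Big\}.
$$

**Proposition 1.** *Under (1) and Assumption 2, for every $0<\lambda\le1$,*

$$
\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho\le R\lambda^r+4(M+R)\sqrt{\frac{Q_m}m}+16(M+R)\frac{\sqrt{a_nQ_n}}{n\lambda}+c_*h^{-2p}\lambda^{-p-1}. \tag{13}
$$

**Proof.** We have $\|SK_x\|_K^2\le1/\lambda$ and $P\|SK_x\|_K^2=\operatorname{Tr}(SL_KS)=\mathcal N(\lambda)$. By (9) and $\|K_x\|_K\le1$,

$$
\|S\eta(z)\|_K\le(M+R)\|SK_x\|_K,\qquad\|T(z)\|_{HS}\le\|SK_x\|_K,\qquad\|\eta(z)\|_K\le M+R.
$$

The Hilbert–Schmidt operators on $\mathcal H_K$ form a separable Hilbert space, so Lemma 2 applies to all three maps:

$$
\mathbb E\|\Delta(S\eta)\|_K^2\le\frac{16(M+R)^2Q_m}m,\qquad
\mathbb E\|\Delta_jT\|_{HS}^2\le\frac{16Q_n}n,\qquad
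\mathbb E\|\Delta_j\eta\|_K^2\le\frac{16(M+R)^2a_n}n.
$$

Taking expectations in (11) and using the Cauchy–Schwarz inequality gives the two middle terms of (13). The other two terms bound $\|f_\lambda-f^*\|_\rho$, by (9), and $\|\bar f_{D,\lambda}-\frac1k\sum_jg_j\|_\rho$, by Lemma 1. □

### 3.4. Proofs of the Main Results

For $\lambda=m^{-1/(2r+s)}$ and $n=m/k$, we have

$$
\lambda^r=\frac{\lambda^{-s/2}}{\sqrt m}=m^{-\frac r{2r+s}},\qquad
\frac1{n\lambda}=k\,m^{-\frac{2r+s-1}{2r+s}},\qquad
\lambda^{-p-1}=m^{\frac{p+1}{2r+s}}. \tag{14}
$$

**Proof of Theorem 1.** Use $\phi_\ell\le1$, Assumption 1, and $\min\{a,b\}\le a^{\delta/(2+\delta)}b^{2/(2+\delta)}$ in the definition of $Q_N$. Since $C_0\ge1$, this gives

$$
\sqrt{Q_N}\le\sqrt{C_0}\Big[\lambda^{-\frac s2}+\lambda^{-\frac{2s+\delta}{2\delta+4}}\Big(\sum_{\ell=1}^N\alpha_\ell^{\frac\delta{2+\delta}}\Big)^{\frac12}\Big].
$$

Substituting this for $N=m$ and $N=n$ in (13), and using (14), we get (4). □

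**Proof of Corollary 1.** Condition (5) says that $k\le\lambda\sqrt m$. As $Q_n\le Q_m$, it implies $\sqrt{Q_n}/(n\lambda)\le\sqrt{Q_m/m}$. Hence, whenever $\sum_\ell\alpha_\ell<\infty$, (13) yields

$$
\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho\le C\big(\lambda^r+\sqrt{Q_m/m}+h^{-2p}\lambda^{-p-1}\big). \tag{15}
$$

For every integer $J\ge1$, we have $Q_m\le(1+J)C_0\lambda^{-s}+\lambda^{-1}\sum_{\ell>J}\alpha_\ell$. Under polynomial decay, $J=\lceil\lambda^{-(1-s)/\nu}\rceil$ gives $Q_m=O(\lambda^{-s-2\epsilon})$. Under exponential decay, $J=\lceil c^{-1}\log m\rceil$ gives $Q_m=O(\lambda^{-s}\log m)$, because $m\lambda\ge1$. Both claims follow from (14) and (15). □

**Proof of Theorem 2.** Taking the second entry of each minimum in $Q_N$ gives

$$
\sqrt{Q_N}\le\sqrt{C_0}\,\lambda^{-\frac s2}\Big[1+\Big(\sum_{\ell=1}^N\phi_\ell^{\frac12}\Big)^{\frac12}\Big].
$$

Also $a_n\le1+\sum_{\ell=1}^n\phi_\ell$. Now (13) and (14) give (6). □

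**Proof of Corollary 2.** Since $\alpha_\ell\le\phi_\ell\le\sqrt{\phi_\ell}$, estimate (15) applies. Moreover $Q_m=O(\lambda^{-s})$, so the claim follows from (14). □

## 4. Conclusions

We have given an elementary proof of the error bounds of Wang, Hu, and Lei for distributed robust regression with bounded outputs and mixing samples, under the same capacity and source assumptions. Both bounds are special cases of inequality (13). The estimator is unchanged, and we refer to [8] for numerical experiments.

The proof is short because the two difficulties of the problem can be separated. Nonconvexity is handled by a deterministic comparison that uses only the first-order equation (7), so the bounds also hold for any measurable choice of local stationary points. Dependence is handled by one variance estimate, which needs the mixing conditions only for bounded real variables.
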